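\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Kb}{\mathcal{K}_\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Global Optimality in Mixed $\Htwo/\Hinf$ Policy Optimization:\\
A Proof by One Lyapunov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed $\Htwo/\Hinf$ state-feedback design minimizes a cost, defined by a
Riccati equation, over a nonconvex set of gains. Pai, Watanabe, Tang and Zheng
proved that every stationary point of this problem is a global minimizer, also
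when the two performance channels differ. Their proof builds an extended convex
lifting and requires an analysis of the boundary of the feasible set. We give a
short direct proof. For two feasible gains, we differentiate the Riccati
equation at the first gain in one explicit direction. The error made in
predicting the Riccati solution at the second gain solves a Lyapunov equation,
and so is positive semidefinite. Taking a trace proves the theorem. The argument
needs fewer assumptions, and it also shows that the two-channel problem has at
most one stationary point.
\end{abstract}

\section{Introduction}

A controller should perform well under typical noise and remain safe under the
worst disturbance. The mixed $\Htwo/\Hinf$ formulation of \cite{BH,KR} combines
these demands. Among the stabilizing gains $K$ whose closed-loop $\Hinf$ norm is
below a level $\beta$, it seeks one minimizing a Riccati upper bound $J(K)$ on
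the $\Htwo$ cost.

Policy optimization attacks such problems by local search over $K$
\cite{survey}. The feasible set is nonconvex, so one must ask whether local
search can stall at a suboptimal gain. Pai, Watanabe, Tang and Zheng
\cite[Theorem~3]{PWTZ} showed that \emph{every stationary point of $J$ is
globally optimal}. They derived this from the Extended Convex Lifting (ECL)
framework of \cite{ECL}.

This paper proves their theorem by a three-step calculation. Once the cost has
been defined, the only tools are the implicit function theorem and the integral
formula for Lyapunov equations.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{A short proof of global optimality.}
Let $X_K$ be the Riccati solution that defines $J(K)$. For all feasible $K$ and
$L$ we prove
\begin{equation}\label{eq:intro}
J(L)\ \ge\ J(K)+\big\langle\nabla J(K),\,(L-K)X_LX_K^{-1}\big\rangle,
\end{equation}
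with an exact expression for the gap (Theorem~\ref{thm:main}). The theorem of
\cite{PWTZ} is the case $\nabla J(K)=0$. The proof uses no convex
reformulation, no Riccati inequality or comparison theorem, and no boundary
gains. It does not need a formula for $\nabla J$ either.

\item \textbf{Stronger conclusions.}
Global optimality holds for arbitrary positive semidefinite weights, without
detectability. Under the assumptions of \cite{PWTZ}, a stationary point is
unique if it exists; there, uniqueness is proved only for a single channel. When
a stationary point exists, the cost is also gradient dominant on sublevel sets
(Corollary~\ref{cor:PL}).
\end{enumerate}

\subsection{Related work}

\noindent\textbf{Optimality conditions for mixed control.}
Bernstein and Haddad \cite{BH} derived necessary conditions by Lagrange
multipliers. For full-order output feedback, Yeh, Banda and Chang \cite{YBC}
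showed that these conditions are also sufficient, and are dual to those of Doyle
and coauthors (see \cite{DZGB}). For static state feedback with a single
channel, Zhang, Hu and Ba\c{s}ar \cite{ZHB} proved global optimality of
stationary points through dynamic games, and gave cost-difference estimates. The
two-channel theorem considered here is due to \cite{PWTZ}, which is the closest
earlier work. Section~\ref{sec:compare} compares the proofs.

\smallskip
\noindent\textbf{Hidden convexity.}
Khargonekar and Rotea \cite{KR} convexified the mixed problem with the
substitution $Y=KX$. The idea of carrying a descent direction back from such
convex variables to the gain appears in \cite{MZSJ} for the linear quadratic
regulator (LQR), and in general form in \cite{SF,ECL}. The direction in
\eqref{eq:intro} comes from that idea (Remark~\ref{rem:direction}), and we do
not claim it as new. An inequality of the form \eqref{eq:intro} expresses
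\emph{invexity}, a notion due to Hanson \cite{Hanson}.

\smallskip
\noindent\textbf{Cost-difference identities.}
An exact formula for the difference of two LQR costs underlies the gradient
dominance result of \cite{FGKM}. Recent uses of such formulas include
$\Htwo$ synthesis \cite{KEKK} and gain scheduling \cite{SBM}. The latter paper
pairs the gradient with the covariance of the comparison policy, as
\eqref{eq:intro} does with $X_L$. In these three works the cost is defined by
linear equations. What we add is the Lyapunov equation \eqref{eq:H}, which
accounts exactly for the quadratic Riccati term and yields a two-channel
identity. We have not found this identity in the literature.

\subsection{Paper outline}

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:basic} checks
that the cost is smooth. The main result is stated in Section~\ref{sec:main} and
proved in Section~\ref{sec:proof}. Section~\ref{sec:concl} concludes. The
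appendix proves Corollary~\ref{cor:PL} and is not needed for the main result.

\smallskip
\noindent\textbf{Notations.}
$\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, with the
semidefinite order $\succeq$. We write $\He(M)=M+M^\T$,
$\langle M,N\rangle=\tr(M^\T N)$ and $\|M\|^2=\langle M,M\rangle$.

\section{Preliminaries}\label{sec:prelim}

This section recalls the problem studied in \cite{PWTZ}.

\subsection{The system and the robustness constraint}

The plant is $\dot x=Ax+Bu+B_ww$ with $x\in\mathbb{R}^n$ and
$u\in\mathbb{R}^m$, and the policy is $u=Kx$. Put $A_K=A+BK$ and $W=B_wB_w^\T$.
The $\Htwo$ channel has weights $(Q_2,R_2)$, and the $\Hinf$ channel has weights
$(Q_\infty,R_\infty)$. For a level $\beta>0$, define
\[
M_K=Q_2+K^\T R_2K,\qquad
C_K=\frac1\beta\begin{bmatrix}Q_\infty^{1/2}\\ R_\infty^{1/2}K\end{bmatrix}.
\]
With $\beta$ absorbed into $C_K$, the feasible set is
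\[
\Kb=\big\{K\in\mathbb{R}^{m\times n}:\ A_K\text{ is Hurwitz},\
\|C_K(sI-A_K)^{-1}B_w\|_{\Hinf}<1\big\}.
\]

\begin{assumption}\label{ass}
$W\succ0$, and $Q_2,R_2,Q_\infty,R_\infty\succeq0$.
\end{assumption}

This is weaker than Assumptions 1 and 2 of \cite{PWTZ}. Those also require
$R_2,Q_\infty,R_\infty\succ0$, stabilizability of $(A,B)$, detectability of
$(Q_2^{1/2},A)$, and $\Kb\neq\emptyset$.

\subsection{The mixed cost and the problem statement}

The definition of the cost rests on the textbook bounded real lemma
\cite[Corollary~13.24]{ZDG}, applied to the transposed system. It says that
\emph{a gain $K$ with $A_K$ Hurwitz belongs to $\Kb$ if and only if
\begin{equation}\label{eq:ric}
\He(A_KX)+XC_K^\T C_KX+W=0
\end{equation}
has a solution $X\in\mathbb{S}^n$ for which $A_K+XC_K^\T C_K$ is Hurwitz.} This
\emph{stabilizing} solution is unique, and we call it $X_K$. Thus
\[
\tilde A_K:=A_K+X_KC_K^\T C_K
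\]
is Hurwitz for every $K\in\Kb$. The two-channel mixed design problem is
\begin{equation}\label{eq:problem}
\inf_{K\in\Kb}J(K),\qquad J(K):=\tr(M_KX_K).
\end{equation}
Here $J$ is the function called $J_{\mathrm{mix}}$ in \cite{PWTZ}. The
single-channel case is $Q_2=Q_\infty$, $R_2=R_\infty$. Our task is to show that
any $K\in\Kb$ with $\nabla J(K)=0$ solves \eqref{eq:problem}.

\section{Basic Properties of the Riccati Solution}\label{sec:basic}

Recall that if $F$ is Hurwitz and $S\in\mathbb{S}^n$, then the Lyapunov equation
$\He(FZ)+S=0$ has exactly one solution $Z\in\mathbb{S}^n$, namely
\begin{equation}\label{eq:lyap}
Z=\int_0^\infty e^{Ft}Se^{F^\T t}\,dt .
\end{equation}
In particular, $S\succeq0$ gives $Z\succeq0$, and $S\succ0$ gives $Z\succ0$.

The next lemma is standard, and the same implicit function argument is used in
\cite[Theorem~2]{PWTZ}. We include the proof for completeness.

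\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass}, $X_K\succ0$ for all $K\in\Kb$. The set $\Kb$ is
open, and $X_K$ and $J(K)$ are smooth functions of $K\in\Kb$.
\end{lemma}

\begin{proof}
Positivity follows from \eqref{eq:lyap} with $F=A_K$ and
$S=X_KC_K^\T C_KX_K+W\succ0$.

The left side of \eqref{eq:ric} is a polynomial map
$\mathbb{R}^{m\times n}\times\mathbb{S}^n\to\mathbb{S}^n$. Its derivative in $X$
at $(K,X_K)$ is $Z\mapsto\He(\tilde A_KZ)$, which is invertible because
$\tilde A_K$ is Hurwitz. The implicit function theorem gives a smooth solution
$X(K')$ for $K'$ near $K$, with $X(K)=X_K$. By continuity, $A_{K'}$ and
$A_{K'}+X(K')C_{K'}^\T C_{K'}$ remain Hurwitz near $K$. Hence $K'\in\Kb$ and
$X(K')=X_{K'}$.
\end{proof}

\section{Global Optimality of Stationary Points}\label{sec:main}

Our main result compares the costs of any two feasible gains.

\begin{theorem}\label{thm:main}
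Let Assumption~\ref{ass} hold, let $K,L\in\Kb$, and put
\[
\Delta=L-K,\qquad V=\Delta X_LX_K^{-1}.
\]
There is a matrix $H\succeq0$, given by \eqref{eq:H} below, such that
\begin{equation}\label{eq:identity}
J(L)-J(K)=\langle\nabla J(K),V\rangle+\tr(M_KH)+\tr(\Delta^\T R_2\Delta X_L).
\end{equation}
Consequently, if $\nabla J(K)=0$, then $K$ is a global minimizer of
\eqref{eq:problem}. If in addition $R_2\succ0$, then $K$ is the only global
minimizer and the only stationary point.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~3]{PWTZ}, and
Section~\ref{sec:proof} proves it. Neither theorem asserts that a stationary
point exists, and \cite[Example~3]{PWTZ} shows that there may be none. When
there is one, completing the square in \eqref{eq:identity} gives a quantitative
version.

\begin{corollary}[Gradient dominance]\label{cor:PL}
Let Assumption~\ref{ass} hold with $R_2\succ0$, and let $K^\ast\in\Kb$ be
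stationary. For every $c>0$ there is a constant $\kappa$ such that
\[
J(K)-J(K^\ast)\le\kappa\,\|\nabla J(K)\|^2
\qquad\text{for all }K\in\Kb\text{ with }J(K)\le c .
\]
\end{corollary}

The proof is in Appendix~\ref{app}.

\section{Analysis via a Lyapunov Equation}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $K,L\in\Kb$. For a smooth matrix function $F$ on $\Kb$, with value $F_K$ at
$K$, write
\[
\dot F=\frac{d}{dt}F_{K+tV}\Big|_{t=0},\qquad
\delta F=F_L-F_K-\dot F .
\]
The operation $\delta$ is linear and sends constants to zero. By
Lemma~\ref{lem:smooth}, it applies to $X$ and to the functions $Y$ and $U$
defined by $Y_K=KX_K$ and $U_K=C_KX_K$. In terms of these functions,
\eqref{eq:ric} says that, throughout $\Kb$,
\begin{equation}\label{eq:ric2}
\He(AX+BY)+U^\T U+W=0,\qquad
U=\frac1\beta\begin{bmatrix}Q_\infty^{1/2}X\\ R_\infty^{1/2}Y\end{bmatrix}.
\end{equation}
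Set $H:=\delta X\in\mathbb{S}^n$ and $N:=U_L-U_K$.

\medskip
\noindent\textbf{Step 1: The direction.}
Since $VX_K=\Delta X_L$, we have $\dot Y=\Delta X_L+K\dot X$. Therefore
\[
\delta Y=LX_L-KX_K-\Delta X_L-K\dot X=K(X_L-X_K-\dot X)=KH .
\]
By linearity, $\delta(AX+BY)=A_KH$ and $\delta U=C_KH$.

\medskip
\noindent\textbf{Step 2: The Riccati equation.}
Expanding $U_L=U_K+N$ and using $N-\dot U=\delta U=C_KH$, we get
\[
\delta(U^\T U)=\He(U_K^\T N)+N^\T N-\He(U_K^\T\dot U)
=\He(X_KC_K^\T C_KH)+N^\T N .
\]
Applying $\delta$ to the first equation in \eqref{eq:ric2} thus gives
\begin{equation}\label{eq:H}
\He(\tilde A_KH)+N^\T N=0 .
\end{equation}
Since $\tilde A_K$ is Hurwitz, \eqref{eq:lyap} shows that $H\succeq0$.

\medskip
\noindent\textbf{Step 3: The cost.}
Substitute $L=K+\Delta$ in $J(L)$, and differentiate $J$ along $V$ using
$VX_K=\Delta X_L$:
\begin{align*}
J(L)&=\tr(M_KX_L)+2\tr(K^\T R_2\Delta X_L)+\tr(\Delta^\T R_2\Delta X_L),\\
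\langle\nabla J(K),V\rangle&=\tr(M_K\dot X)+2\tr(K^\T R_2\Delta X_L).
\end{align*}
Subtracting the second line and $J(K)=\tr(M_KX_K)$ from the first line gives
\eqref{eq:identity}.

Each of the last two terms in \eqref{eq:identity} is the trace of a product of
two positive semidefinite matrices, and so is nonnegative. Hence $\nabla J(K)=0$
implies $J(L)\ge J(K)$ for every $L\in\Kb$. If $R_2\succ0$ and $L\ne K$, the
last term is positive because $X_L\succ0$. Then $L$ is not a global minimizer,
and therefore is not stationary. \qed

\begin{remark}[Origin of the direction]\label{rem:direction}
$V$ is the initial velocity of the curve
\[
t\mapsto\big((1-t)Y_K+tY_L\big)\big((1-t)X_K+tX_L\big)^{-1},
\]
which corresponds to a straight segment in the variables of \cite{KR}. This
explains the choice of $V$, but the proof does not use the curve.
\end{remark}

\begin{remark}[The LQR case]
If $Q_\infty=0$ and $R_\infty=0$, then $J$ is the LQR cost. In this case $N=0$
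and $H=0$, and \eqref{eq:identity} is the continuous-time form of the
cost-difference formula in \cite{FGKM}.
\end{remark}

\begin{example}[A check by hand]
Take the scalar data of \cite[Example~3]{PWTZ}: $A=-1$, $Q_2=0$, and
$B=W=R_2=Q_\infty=R_\infty=\beta=1$. Then $\Kb=(-\infty,0)$ and
$X_K=1/(1-K+\sqrt{-2K})$. For $K=-\frac12$ and $L=-2$,
\[
X_K=\tfrac25,\quad X_L=\tfrac15,\quad V=-\tfrac34,\quad
\dot X=-\tfrac6{25},\quad H=\tfrac1{25},\quad
\tilde A_K=-1,\quad N^\T N=\tfrac2{25}.
\]
These values satisfy \eqref{eq:H}. Since $J'(K)=-\frac8{25}$, identity
\eqref{eq:identity} reads
$\frac45-\frac1{10}=\frac6{25}+\frac1{100}+\frac9{20}$.
\end{example}

\subsection{Comparison with the lifting proof}\label{sec:compare}

Both proofs use the bounded real lemma to define $J$, and the implicit function
theorem to differentiate it. From there, the proof in \cite{PWTZ} needs five
further ingredients:
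\begin{enumerate}
\item a description of the closure of $\Kb$ (their Theorem~1), which itself
invokes a global optimality theorem for $\Hinf$ control from \cite{ECL};
\item a continuous extension of $J$ to that closure (their Lemma~3), based on
the continuity of extremal Riccati solutions \cite[Theorem~11.2.1]{LR};
\item a description of the extended epigraph, based on the non-strict bounded
real lemma and on the minimality of $X_K$ among solutions of a Riccati
inequality;
\item a diffeomorphism from a lifted set onto a convex set (their Theorem~6);
\item the general optimality theorem for extended convex liftings
\cite[Theorem~3.2]{ECL}.
\end{enumerate}
Steps 1--3 replace all five. A convexity argument in the style of \cite{SF}
could avoid the boundary. It would still have to relax the Riccati equation to
an inequality, prove that the relaxation is exact and convex, and transfer a
descent direction back to the gain. Here the equation is never relaxed, and the
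sign of $H$ is read off from \eqref{eq:H}.

The lifting has other uses in \cite{PWTZ}, such as the solvability of the convex
reformulation. We do not reprove those results.

\section{Conclusions}\label{sec:concl}

Along the direction $(L-K)X_LX_K^{-1}$, the first-order prediction of the
Riccati solution at $K$ never exceeds $X_L$ in the semidefinite order. One
Lyapunov equation proves this. Global optimality of stationary points follows by
taking a trace, and the same identity gives uniqueness and gradient dominance.
It would be interesting to know whether the identity also helps with the
convergence of two-channel policy iteration, a question raised in \cite{PWTZ}.

\appendix

\section{Proof of Corollary~\ref{cor:PL}}\label{app}

Let $r=\lambda_{\min}(R_2)$ and $\lambda=\lambda_{\min}(X_K)$. Take $L=K^\ast$
in Theorem~\ref{thm:main}, and set
\[
D=R_2^{1/2}\Delta X_L^{1/2},\qquad
E=R_2^{-1/2}\,\nabla J(K)\,X_K^{-1}X_L^{1/2}.
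\]
Dropping $\tr(M_KH)\ge0$ from \eqref{eq:identity} gives
$J(K^\ast)-J(K)\ge\langle E,D\rangle+\|D\|^2\ge-\frac14\|E\|^2$. Hence
\[
J(K)-J(K^\ast)\le\frac{\lambda_{\max}(X_{K^\ast})}{4r\lambda^2}\,
\|\nabla J(K)\|^2 .
\]
It remains to bound $\lambda$ from below when $J(K)\le c$, and we argue as is
done for LQR in \cite{MZSJ}. Let $v$ be a unit vector with $X_Kv=\lambda v$.
Equation \eqref{eq:ric} gives $v^\T Wv\le-2\lambda\,v^\T A_Kv$. Also
$r\lambda\|K\|^2\le J(K)\le c$. Therefore
\[
0<\lambda_{\min}(W)\le2\lambda\big(\|A\|+\|B\|\|K\|\big)
\le2\|A\|\lambda+2\|B\|\sqrt{c\lambda/r}.
\]
The right side tends to zero with $\lambda$. So $\lambda$ has a positive lower
bound that depends only on $c$ and the problem data. \qed

\begin{thebibliography}{99}\small

\bibitem{BH}
D.~S. Bernstein and W.~M. Haddad, ``LQG control with an $\Hinf$ performance
bound: A Riccati equation approach,'' \emph{IEEE Trans. Autom. Control},
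34(3):293--305, 1989.

\bibitem{KR}
P.~P. Khargonekar and M.~A. Rotea, ``Mixed $\Htwo/\Hinf$ control: A convex
optimization approach,'' \emph{IEEE Trans. Autom. Control}, 36(7):824--837,
1991.

\bibitem{survey}
B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar, ``Towards a
theoretical foundation of policy optimization for learning control policies,''
arXiv:2210.04810, 2022.

\bibitem{PWTZ}
C.-F. Pai, Y.~Watanabe, Y.~Tang, and Y.~Zheng, ``Policy optimization of mixed
$\Htwo/\Hinf$ control: Benign nonconvexity and global optimality,''
arXiv:2603.04843, 2026.

\bibitem{ECL}
Y.~Zheng, C.-F. Pai, and Y.~Tang, ``Benign nonconvex landscapes in optimal and
robust control, Part II: Extended convex lifting,'' arXiv:2406.04001, 2024.

\bibitem{YBC}
H.-H. Yeh, S.~Banda, and B.-C. Chang, ``Necessary and sufficient conditions for
mixed $\Htwo$ and $\Hinf$ optimal control,'' \emph{IEEE Trans. Autom. Control},
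37(3):355--358, 1992.

\bibitem{DZGB}
J.~Doyle, K.~Zhou, K.~Glover, and B.~Bodenheimer, ``Mixed $\Htwo$ and $\Hinf$
performance objectives II: Optimal control,'' \emph{IEEE Trans. Autom. Control},
39(8):1575--1587, 1994.

\bibitem{ZHB}
K.~Zhang, B.~Hu, and T.~Ba\c{s}ar, ``Policy optimization for $\Htwo$ linear
control with $\Hinf$ robustness guarantee: Implicit regularization and global
convergence,'' arXiv:1910.09496, 2019.

\bibitem{MZSJ}
H.~Mohammadi, A.~Zare, M.~Soltanolkotabi, and M.~R. Jovanovi\'c, ``Convergence
and sample complexity of gradient methods for the model-free linear--quadratic
regulator problem,'' \emph{IEEE Trans. Autom. Control}, 67(5):2435--2450, 2022.

\bibitem{SF}
Y.~Sun and M.~Fazel, ``Learning optimal controllers by policy gradient: Global
optimality via convex parameterization,'' in \emph{Proc. IEEE Conf. Decision and
Control}, 2021.

\bibitem{Hanson}
M.~A. Hanson, ``On sufficiency of the Kuhn--Tucker conditions,'' \emph{J. Math.
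Anal. Appl.}, 80(2):545--550, 1981.

\bibitem{FGKM}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{Proc. Int. Conf.
Machine Learning}, pp.~1467--1476, 2018.

\bibitem{KEKK}
A.~Sharifi Kolarijani, P.~Mohajerin Esfahani, T.~Keviczky, and M.~A. Sharifi
Kolarijani, ``Benign geometry and distributional robustness of $\Htwo$
synthesis,'' arXiv:2609.24421, 2026.

\bibitem{SBM}
S.~Shakeri, P.~Baranyi, and M.~Mesbahi, ``Hidden star-convexity in policy
optimization for gain-scheduled LQR: Extended version,'' arXiv:2608.02493, 2026.

\bibitem{ZDG}
K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}.
Prentice Hall, 1996.

\bibitem{LR}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford
University Press, 1995.

\end{thebibliography}

\end{document}
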